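# The Query Complexity of Fixed Knowledge Bases in the Description Logic SHIQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Entailment of conjunctive queries in the Description Logic SHIQ can be decided in time double exponential in the size of the query. We ask how far this bound can be lowered for an individual knowledge base. The TBox, role hierarchy, and ABox are fixed, and the input is a single conjunctive query whose concept atoms are literals. We show that every NP-hard problem in 2ExpTime is equivalent, under polynomial-time Turing reductions, to the entailment problem of some SHI knowledge base. For problems in ExpTime, NP-hardness is not needed and ALC suffices. Up to this equivalence, the entailment problems of ALC knowledge bases are therefore exactly the problems in ExpTime. We also show that no algorithm separates the SHIQ knowledge bases whose entailment problem is in PTime from those for which it is 2ExpTime-complete.

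## 1. Introduction

A Description Logic (DL) knowledge base (KB) describes a domain by a TBox, a role hierarchy, and an ABox. It usually has many models, and it entails a Boolean conjunctive query (CQ) if the query is true in all of them. For the DL SHIQ, Glimm, Horrocks, Lutz, and Sattler (2008) proved that entailment is decidable even when the query uses transitive roles. The problem is 2ExpTime-complete when both KB and query are inputs, and co-NP-complete when only the ABox is. The second exponential is due to the query: for a fixed query, their algorithm runs in single exponential time.

This points to the third classical measure, *query complexity* (Vardi, 1982), where the KB is fixed and only the query varies. Each KB $\mathcal K$ has its own decision problem $\mathrm{CQ}(\mathcal K)$, and these problems differ. If $\mathcal K$ is the single assertion $r(a,a)$, the problem is trivial. If $\mathcal K$ asserts $r$ in both directions between any two of three individuals, it is as hard as 3-colorability. One might hope to refine the double exponential bound by sorting KBs into a few complexity classes and giving a test for each class. For the data complexity of ALC TBoxes, two classes suffice (Lutz & Wolter, 2017).

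We show that query complexity admits no such refinement. Concept atoms in queries are literals throughout, and equivalence means polynomial-time Turing equivalence.

1. For every problem $L\in$ ExpTime, there is an ALC KB $\mathcal K$ such that $\mathrm{CQ}(\mathcal K)$ is equivalent to $L$ (Theorem 14).
2. For every problem $L\in$ 2ExpTime, there is a SHI KB $\mathcal K$ such that $L$ reduces to $\mathrm{CQ}(\mathcal K)$ and $\mathrm{CQ}(\mathcal K)$ reduces to $L$ together with SAT. If $L$ is NP-hard, the two problems are equivalent (Theorem 20).
3. No algorithm tells KBs with $\mathrm{CQ}(\mathcal K)\in$ PTime from KBs for which $\mathrm{CQ}(\mathcal K)$ is 2ExpTime-complete. The set of SHIQ KBs for which single exponential time suffices is $\Sigma^0_2$-complete (Corollary 23).

Among NP-hard problems, then, the upper bound of Glimm et al. is the only constraint on the query complexity of a SHIQ KB. Problems in 2ExpTime that are neither NP-hard nor in ExpTime are obtained only up to the SAT oracle. We do not treat unions of CQs.

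The difficult direction is the reduction back to $L$. A KB that simulates a machine for $L$ can be asked many queries besides the intended ones. Some of them run the machine with other resources, and others inspect its intermediate configurations. All of these must be answered with an oracle that knows only the final outcomes.

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 explains the construction informally. In Section 5, we show how a KB can confine the queries that matter to a prescribed shape. Section 6 contains the two reductions and their consequences. Proofs omitted from the text are in the appendix.

## 2. Preliminaries

### 2.1 Syntax and Semantics

We use SHIQ as defined by Glimm et al. (2008). A *role* is a role name $r$ or its inverse $r^-$. Some role names are *transitive* and must be interpreted by transitive relations; we assume infinitely many names of either kind. A KB consists of a TBox of concept inclusions $C\sqsubseteq D$, a role hierarchy of inclusions $r\sqsubseteq s$, and an ABox. SHI is SHIQ without number restrictions. ALC also omits transitive roles, inverse roles, and role inclusions.

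Our KBs use only concepts built from concept names and $\top$ by $\sqcap$, $\sqcup$, and $\exists r.C$, and only assertions $C(a)$ and $r(a,b)$. The results hold with and without the unique name assumption.

### 2.2 Conjunctive Queries and Query Complexity

A *term* is a variable or an individual name. A *CQ* is a finite set of atoms $C(t)$, $r(t,t')$, and $t\approx t'$, where $t,t'$ are terms and $r$ is a role. As in the complexity analysis of Glimm et al., $C$ is a concept name or a negated concept name.

A *match* for $q$ in an interpretation $\mathcal I$ maps the terms to elements, respects individual names, and makes all atoms true. We write $\mathcal I\models q$ if there is a match, and we use this notation for infinite sets of atoms too. A CQ is *connected* if the undirected graph formed by its terms and role atoms is connected.

**Definition 1.** For a KB $\mathcal K$, the problem $\mathrm{CQ}(\mathcal K)$ is to decide, given a CQ $q$, whether $\mathcal K\models q$, that is, whether $\mathcal I\models q$ for every model $\mathcal I$ of $\mathcal K$.

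This problem is in 2ExpTime for every SHIQ KB (Glimm et al., 2008), and in ExpTime for every ALC KB (Lutz, 2008; Ortiz, Šimkus, & Eiter, 2008). Other decision problems are viewed as subsets of $\{0,1\}^*$. Two problems are *equivalent* if each is polynomial-time Turing reducible to the other. NP-hardness also refers to these reductions. Completeness refers to many-one reductions.

### 2.3 Alternating Queue Machines

We use machines that, in each step, remove the first symbol of a queue and append one symbol.

**Definition 2.** A *queue machine* $M=(Q,Q_0,\Gamma,\delta)$ has a finite set $Q$ of states, initial states $Q_0\subseteq Q$, a finite alphabet $\Gamma$, and transitions $\delta\subseteq Q\times\Gamma\times\Gamma\times 2^Q$. A *plan* is a finite or infinite tree whose non-root nodes are labeled with transitions such that

- the root has exactly one child for each $s\in Q_0$;
- a node labeled $(s',a,b,Q')$ has exactly one child for each $s\in Q'$;
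- the child for $s$ is labeled with a transition whose first component is $s$.

If $v$ is labeled $(s,a,b,Q')$, we set $\mathrm{rd}(v)=a$ and $\mathrm{wr}(v)=b$.

Given $\gamma\in\Gamma^+$, each non-root node $v$ has a queue $\gamma_v$. The children of the root have the queue $\gamma$. The queue of a child of a non-root node $v$ is obtained from $\gamma_v$ by removing the first symbol and appending $\mathrm{wr}(v)$. The plan is a *run on* $\gamma$ if $\mathrm{rd}(v)$ is the first symbol of $\gamma_v$ for all non-root $v$. The machine *accepts* $\gamma$ if it has a run on $\gamma$.

**Lemma 3.** *Let $\Sigma$ be a finite alphabet with $\rhd\notin\Sigma$, and let $W\subseteq\Sigma^*$ be decidable in time $2^{O(N)}$ on inputs of length $N$. There is a queue machine that, for all $y\in\Sigma^*$, accepts $\rhd y$ iff $y\in W$. It can be computed from a Turing machine for $W$ and its time bound.*

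This is a reformulation of the theorem that deterministic time $2^{O(N)}$ equals alternating linear space (Chandra, Kozen, & Stockmeyer, 1981).

## 3. Related Work

CQ entailment is 2ExpTime-hard in combined complexity for ALCI (Lutz, 2008), for SH (Eiter, Lutz, Ortiz, & Šimkus, 2009), and for ALC with self-loops (Bednarczyk & Rudolph, 2022). In these proofs, models encode computations and the query detects copying errors. We follow the same scheme. From the lower bound of Glimm and Kazakov (2008) for role conjunctions, we take the idea of sending a value along a path by choosing among transitive sub-roles of one role.

Hardness can persist when the ontology is fixed. Bourhis, Morak, and Pieris (2013) prove 2ExpTime-hardness for a fixed set of disjunctive inclusion dependencies. They also prove ExpTime-hardness for acyclic queries and a fixed set of guarded disjunctive rules (Bourhis, Morak, & Pieris, 2014). Bienvenu et al. (2017) give OWL 2 QL ontologies whose query complexity is NP-hard for tree-shaped queries and LogCFL-hard for linear ones. These results show that a fixed ontology can reach the general upper bound of its setting. What is new here is a matching upper bound for an arbitrarily prescribed problem.

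Individual ontologies have mainly been classified by data complexity. Lutz and Wolter (2017) obtain a PTime/co-NP dichotomy for ALCI TBoxes. They also show that ALCF TBoxes realize every complexity in co-NP and that their tractability is undecidable. Hernich, Lutz, Papacchini, and Wolter (2020) extend this analysis to guarded logics. The negative results use functionality or counting to verify a grid in the input ABox. Our ABox is fixed, and our KBs use neither feature.

The closest precursor of our technique is due to Botoeva, Lutz, Ryzhikov, Wolter, and Zakharyaschev (2019). They use the fact that an entailed CQ must match in several models at once, which forces structure on the query. In this way they prove that CQ inseparability of ALC KBs is undecidable. The filter in Section 5.3 rests on the same observation.

For queries without negation and individual names, $\mathrm{CQ}(\mathcal K)$ is the constraint satisfaction problem (CSP) of a product of models. Bodirsky and Grohe (2008) show that every problem is equivalent to the CSP of some infinite structure. Guzmán-Pro and Rydval (2026) find $\omega$-categorical CSPs that are complete for the levels of the polynomial hierarchy. Neither construction describes its structure by a DL KB.

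## 4. The Construction by Example

Our KBs have two kinds of models. *Computation models* encode plans of a queue machine. For each input, written as a binary word $z$, there is a query $q_z$ that matches in such a model unless it encodes a run on that input. Hence $q_z$ is entailed iff the machine rejects.

*Filter models* satisfy every $q_z$, so they do not affect this equivalence. Their purpose is to be easy counter-models for unintended queries.

**Example 4.** Consider the path queries

$$q_{01}=\{B(x),\,e(x,y),\,A_0(y),\,e(y,y'),\,A_1(y'),\,E(y')\}$$

and $q_{10}$, in which $A_0$ and $A_1$ are exchanged. Their conjunction, with shared variables, presents two inputs at once.

Let $\mathcal F$ have domain $\mathbb N$ and interpret $e$ as the successor relation. Let $B$ hold at 0 and 1. Let $E$, $A_0$, and $A_1$ hold everywhere, except that $A_1$ fails at 2. Then $q_{01}$ matches from position 1 and $q_{10}$ matches from position 0, but their conjunction has no match. A KB that has $\mathcal F$ as a model does not entail the conjunction, whatever its computation models look like.

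A filter that satisfies $q_z$ also satisfies every query obtained from $q_z$ by deleting atoms or splitting variables. So these weaker queries cannot be filtered out. For path queries they cause no trouble. Either a complete path from $B$ to $E$ survives, and the query is as strong as $q_z$, or it does not, and the query matches in a small fixed ABox. This gives the result for ExpTime.

For 2ExpTime, $q_z$ is a ladder that compares two exponentially long queues. A weakened ladder can ask whether some configuration of the run contains a given pattern. Such questions may be much harder than the problem that the machine decides. We prevent this by letting the machine, alongside its real computation, write every possible sequence of symbols. Every run then contains every pattern, and all runs on one input satisfy the same queries. What remains is an NP problem that does not depend on the real computation.

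## 5. Controlling the Entailed Queries

Throughout this section, $k\in\{1,4\}$ is the number of columns in a query, and $Z\subseteq\{01,10\}^+$ is a regular language.

### 5.1 Paths and Ladders

The signature $\sigma_1$ consists of the concept names $B,E,A_0,A_1$ and the role name $e$. The signature $\sigma_4$ adds the role names $f,r_1,r_2,r_3$. None of these role names is transitive. We call $A_0$ and $A_1$ *letters*.

**Definition 5.** Let $z=z_1\cdots z_m\in\{01,10\}^+$, where each $z_i$ is a bit. For $k=1$, the query $q_z$ is the *path*

$$\{B(x_{1,0}),\,E(x_{1,m})\}\cup\{e(x_{1,i-1},x_{1,i}),\,A_{z_i}(x_{1,i})\mid 1\le i\le m\}.$$

For $k=4$, it is the *ladder* that also contains $f(x_{4,i-1},x_{4,i})$ for $1\le i\le m$ and, for $0\le i\le m$, the *rung*

$$r_1(x_{1,i},x_{2,i}),\quad r_2(x_{2,i},x_{3,i}),\quad r_3(x_{3,i},x_{4,i}).$$

The infinite query $q_z^\infty$ extends $q_z$ by the same role atoms for all $i>m$, and by $A_0(x_{1,i})$ and $A_1(x_{1,i})$ for all $i>m$.

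**Definition 6.** A CQ is *plain* if all its atoms have the form $A(x)$ or $r(x,y)$ with $A,r\in\sigma_k$ and variables $x,y$. A *complete path for* $z_1\cdots z_m\in\{0,1\}^*$ in $q$ is a sequence $x_0,\dots,x_m$ such that $q$ contains $B(x_0)$, $E(x_m)$, and, for $1\le i\le m$, the atoms $e(x_{i-1},x_i)$ and $A_{z_i}(x_i)$.

A connected plain query $q$ is *well-formed with word* $z$ if $z\in Z$, there is a complete path for $z$ in $q$, and each variable $x$ can be given a level $\mathrm{lev}(x)\in\mathbb N$ and a column $\mathrm{col}(x)\in\{1,\dots,k\}$ as follows.

- **W1** If $e(x,y)\in q$, then $x$ and $y$ are in column 1. If $f(x,y)\in q$, they are in column 4. In both cases, $\mathrm{lev}(y)=\mathrm{lev}(x)+1$.
- **W2** If $r_j(x,y)\in q$, then $\mathrm{col}(x)=j$, $\mathrm{col}(y)=j+1$, and $\mathrm{lev}(x)=\mathrm{lev}(y)$.
- **W3** Concept names occur only in column 1. Moreover, $B$ occurs only on level 0, $E$ only on level $|z|$, and letters only on positive levels.
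- **W4** No letter occurs both on level $2i-1$ and on level $2i$, for any $i\ge1$.

**Lemma 7.**
1. *For $z\in Z$, the query $q_z$ is well-formed with word $z$.*
2. *If $q$ is well-formed with word $z$, then $z$ is unique, and $\mathcal I\models q_z^\infty$ implies $\mathcal I\models q$.*
3. *In polynomial time, one can decide whether a query is well-formed and compute its word.*

### 5.2 From Grammars to Knowledge Bases

We describe classes of models by tree grammars and translate these into KBs.

**Definition 8.** A *grammar* has finitely many nonterminals, a start symbol $S_0$, a finite set of transitive role names called *wires*, and finitely many rules

$$S\to\big(X,\ \Lambda,\ (\rho_1,S_1),\dots,(\rho_n,S_n)\big).$$

Here $X$ is a set of concept names from $\sigma_k$, and $\Lambda$ is a set of role names from $\sigma_k$. Each $\rho_i$ is a possibly empty set of role names from $\sigma_k$, wires, and their inverses. If $k=1$, we require that there are no wires, that $\Lambda=\emptyset$, and that $\rho_i\subseteq\{e\}$.

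A *derivation* is a finite or infinite tree. Its root carries $S_0$. Every node carries a rule for its nonterminal and has children carrying $S_1,\dots,S_n$ as listed in that rule. The derivation defines a $\sigma_k$-interpretation on its nodes:

- a node satisfies the names in $X$ and has an $r$-loop for each $r\in\Lambda$;
- it is related to its $i$-th child by the roles in $\rho_i$;
- $r_2$ also contains the transitive closure of each wire;
- the root also has an $e$-loop.

The wires themselves are then forgotten. A class of interpretations is *regular* if it consists of the interpretations defined by the derivations of one grammar.

Regular classes are closed under union. The loop at the root is needed only in Section 6.1. Elsewhere we use a *dummy root*, which satisfies no concept name and is joined to its only child by an edge without roles. A connected query with a $B$-atom cannot use a dummy root.

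Let a grammar for a non-empty class $\mathfrak M$ be given. We repeatedly delete nonterminals that have no rule, together with all rules that mention them. This does not change the derivations. We then treat the nonterminals as concept names and, for each $S$, take the inclusion

$$S\ \sqsubseteq\ \bigsqcup_{\text{rules for }S}\Big(\mathop{\sqcap}_{A\in X}A\ \sqcap\ \mathop{\sqcap}_{r\in\Lambda}\exists \ell_r.\top\ \sqcap\ \mathop{\sqcap}_{1\le i\le n}\exists h_{\rho_i}.S_i\Big).$$

The $h_\rho$ are fresh non-transitive role names, and the $\ell_r$ are fresh transitive ones. The role hierarchy contains

$$h_\rho\sqsubseteq r\ \ (r\in\rho),\qquad t\sqsubseteq r_2\ \ (t\text{ a wire}),\qquad \ell_r\sqsubseteq\ell_r^-,\qquad \ell_r\sqsubseteq r.$$

Loops thus arise from symmetric transitive roles, as in the running example of Glimm et al. (2008). If $k=1$, we use $e$ itself for $h_{\{e\}}$, and the role hierarchy is empty.

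The KB $\mathcal K_{\mathfrak M}$ contains *two copies* of these axioms, in which all names outside $\sigma_k$ are renamed apart. Its ABox contains $(S_0\sqcup S_0')(o)$, where $S_0$ and $S_0'$ are the two start symbols, and the following set $\mathcal A_0$ of assertions:

- $e(o,o)$;
- $B(o_1)$, $E(o_2)$, $E(o_3)$, and both letters for $o_1$ and for $o_2$;
- $r(o_i,o_j)$ for all role names $r\in\sigma_k$ and $i,j\in\{1,2,3\}$, except for $e(o_1,o_2)$.

This is an ALC KB if $k=1$ and a SHI KB if $k=4$. Let $\mathcal G$ be the interpretation with domain $\{o_1,o_2,o_3\}$ that $\mathcal A_0$ describes. It is a homomorphism dual of the complete paths, in the sense of tree duality (Feder & Vardi, 1998).

**Lemma 9.**
1. *For every model $\mathcal J$ of $\mathcal K_{\mathfrak M}$, some $\mathcal I\in\mathfrak M$ has a homomorphism to $\mathcal J$.*
2. *For every $\mathcal I\in\mathfrak M$ and either copy of the axioms, $\mathcal K_{\mathfrak M}$ has a model in which only names from $\sigma_k$ and from that copy are non-empty. Its $\sigma_k$-part is the disjoint union of $\mathcal I$, with root $o$, of $\mathcal G$, and of one isolated, unlabeled element for each other individual name.*
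3. *Every interpretation in which all concept and role names have their full extension is a model of $\mathcal K_{\mathfrak M}$.*
4. *A plain query has a match in $\mathcal G$ iff it contains no complete path.*

### 5.3 The Filter

**Definition 10.** The *filter* $\mathfrak F$ consists of the following interpretations, each placed below a dummy root.

1. The *prefix tree* consists of the binary tree $\{0,1\}^*$ and an additional infinite chain below each word. The name $B$ holds at $\varepsilon$, and $E$ holds at the words in $Z$. The letter $A_c$ holds at the words ending in $c$ and at all chain nodes.
2. A *line* is the chain $\mathbb N$ with $B$ at 0 and 1 that satisfies one of two conditions:
   - (a) $E$ and both letters hold everywhere, except that one letter may be missing at one even position $2i\ge2$;
   - (b) both letters hold everywhere, and $E$ holds at one or both of any two consecutive positions.
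3. If $k=4$, the *column structure* has domain $\{1,2,3,4\}$, an $e$-loop at 1, an $f$-loop at 4, and $r_j=\{(j,j+1)\}$. All concept names hold at 1 only.

In the prefix tree and the lines, $e$ leads from each node to its children. If $k=4$, so does $f$, and every node has loops for $r_1,r_2,r_3$.

The filter is a regular class. For the prefix tree, the nonterminals track a finite automaton for $Z$.

**Lemma 11.** *A connected plain query that contains a complete path is well-formed iff it has a match in every member of $\mathfrak F$.*

The prefix tree supplies the levels and the column structure supplies the columns. A match in a line can start at only two positions. As in Example 4, this enforces W4 and puts all $E$-atoms on one level.

**Theorem 12.** *Let $\mathfrak H$ be a regular class and $\mathcal K=\mathcal K_{\mathfrak F\cup\mathfrak H}$. Then $\mathcal K$ is consistent and has the following properties.*

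1. *A well-formed query is entailed by $\mathcal K$ iff it has a match in every member of $\mathfrak H$.*
2. *There is a polynomial-time algorithm that, given any CQ $q$, either correctly reports $\mathcal K\not\models q$ or returns well-formed queries $q_1,\dots,q_n$ ($n\ge0$) such that $\mathcal K\models q$ iff $\mathcal K\models q_i$ for all $i$.*

### 5.4 Summary and Discussion

Theorem 12 holds for every regular class $\mathfrak H$ of computation models. The algorithm disposes of queries that mention auxiliary names or individuals, that lack a complete path, or that have the wrong shape. From now on, we only have to consider well-formed queries.

## 6. The Reductions

For a polynomial $p$, let $\mathrm{pad}(w)=w\,1\,0^{p(|w|)}$. This map is injective. It can be computed and inverted, and its range can be recognized, in polynomial time.

### 6.1 Query Complexity in ALC

Let $k=1$, and let $M$ be a queue machine. Give the symbols $a\in\Gamma$ distinct codes $\bar a\in\{01,10\}^+$ of a common length $d$. All codes contain equally many ones. Hence

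$$a\ne b\quad\text{iff}\quad\text{some position holds 1 in }\bar a\text{ and 0 in }\bar b.\tag{1}$$

For $\gamma\in\Gamma^+$, let $\bar\gamma$ be the concatenation of the codes of its symbols, and let $z(\gamma)$ be $\bar\gamma$ read backwards.

For a plan $P$, we define an interpretation $\mathcal I_P$. Replace each non-root node $v$ of $P$ by a chain $v_1,\dots,v_d$, attaching the children of $v$ below $v_d$. All edges are $e$-edges directed away from the root. The labels are as follows.

- The root has an $e$-loop and satisfies $B$ and both letters.
- The node $v_j$ satisfies $B$ iff bit $j$ of the code of $\mathrm{wr}(v)$ is 1.
- The node $v_j$ satisfies $E$ iff bit $j$ of the code of $\mathrm{rd}(v)$ is 0.
- The children of the root satisfy $A_1$ but not $A_0$. All other nodes $v_j$ satisfy both letters.

Finally, attach to each $v_j$ an infinite $e$-chain whose nodes satisfy both letters and nothing else. The interpretations $\mathcal I_P$ form a regular class, since a nonterminal only has to record a transition, the index $j$, and whether the node is a child of the root.

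**Lemma 13.** *For $\gamma\in\Gamma^+$ and $z=z(\gamma)$, the following are equivalent: (i) $P$ is not a run on $\gamma$; (ii) $\mathcal I_P\models q_z$; (iii) $\mathcal I_P\models q_z^\infty$.*

A symbol is read exactly $|\gamma|$ steps after it is written, and the path spans this distance. For the first $|\gamma|$ steps, a match waits in the loop at the root and then uses one bit of $z$ to leave it.

**Theorem 14.** *For every $L\in$ ExpTime, there is a consistent ALC KB $\mathcal K$ such that*

1. *$L$ is polynomial-time many-one reducible to $\mathrm{CQ}(\mathcal K)$, and*
2. *a polynomial-time algorithm, given a CQ $q$, either correctly reports $\mathcal K\not\models q$ or returns words $w_1,\dots,w_n$ such that $\mathcal K\models q$ iff all $w_i$ are in $L$.*

*The KB can be computed from a Turing machine for $L$ and its time bound.*

*Proof.* Let $L$ be decidable in time $2^{p(|w|)}$. Lemma 3 applies to $W=\{\mathrm{pad}(w)\mid w\notin L\}$ and yields a machine $M$. Take $\mathcal K$ from Theorem 12, for the regular language $Z=\{z(\rhd y)\mid y\in\{0,1\}^*\}$ and the class of all $\mathcal I_P$.

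Let $q$ be well-formed with word $z=z(\rhd y)$. Since $q$ contains a complete path for $z$, a match for $q$ gives a match for $q_z$. By Lemmas 7 and 13, we have $\mathcal I_P\models q$ iff $P$ is not a run on $\rhd y$. Thus $\mathcal K\models q$ iff $y\notin W$.

For part 1, map $w$ to $q_z$ with $z=z(\rhd\,\mathrm{pad}(w))$. For part 2, run the algorithm of Theorem 12. If a returned query has the word $z(\rhd\,\mathrm{pad}(w))$ for some $w$, output $w$. All other returned queries are entailed. ∎

### 6.2 Query Complexity in SHIQ

Now let $k=4$ and $Z=\{01,10\}^+$. Let $M$ be a queue machine whose alphabet $\Gamma$ contains $\rhd,\square,\#$ and is disjoint from $\{0,1,\star\}$. The elements of $\Gamma\cup\{0,1,\star\}$ are called *digits*.

For $\alpha\in\{0,1\}^*$, let $\mathrm{val}(\alpha)$ be its binary value, with the least significant bit first. Let $\mathrm{dec}(\alpha)$ be the word of the same length with value $\mathrm{val}(\alpha)-1$ modulo $2^{|\alpha|}$. To compute it, flip each bit that is preceded only by zeros. In particular, dec commutes with taking prefixes. For a queue $\gamma$ of length $2^n$ and $\alpha\in\{0,1\}^n$, we write $\gamma[\alpha]$ for the symbol at position $\mathrm{val}(\alpha)$, counting from 0.

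A word $z\in Z$ of length $n+1$ represents the queue $\gamma^z$ of length $2^n$ given by

$$\gamma^z[\alpha]=\mathrm{init}(z_1\cdots z_n,\alpha),\qquad
\mathrm{init}(y,\alpha)=\begin{cases}\rhd&\text{if }\alpha\in0^*,\\ \#&\text{if }\alpha=y\notin0^*,\\ \square&\text{otherwise.}\end{cases}$$

The map $z\mapsto\gamma^z$ is injective, because $z_{n+1}$ is determined by $z_n$.

#### 6.2.1 Computation Models

A fixed KB cannot mention $n$. We therefore store each queue in an infinite binary tree and leave it to the query to enforce the depth at which the contents appear.

**Definition 15.** A *block* is a tree of *main nodes* of three kinds. The *address nodes* form a subtree containing the root. Each address node $d$ has one further child, its *cell node* $\mathrm{cell}(d)$. Below each cell node hangs an infinite chain of *tail nodes*.

The roles $e$ and $f$ lead from each main node to its children in the block. The name $B$ holds at the root, and $E$ holds at the cell nodes. Each main node $d$ has two sets of digits, $\mathrm{in}(d)$ and $\mathrm{out}(d)$. Unless stated otherwise, all main nodes satisfy both letters, both sets are $\{\star\}$ at the root, and both are $\{0\}$ at tail nodes.

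In the *input block*, the address nodes are the pairs $(y,\alpha)$ of binary words of equal length, and $(y,\alpha)$ has the four children $(yc,\alpha c')$. We set:

- $(yc,\alpha c')$ satisfies only the letter $A_c$, and its out-set is $\{c'\}$;
- the out-set of $\mathrm{cell}(y,\alpha)$ is $\{\mathrm{init}(y,\alpha)\}$;
- all in-sets in this block are empty.

Let $v$ be a non-root node of a plan. A *filling* for $v$ is a partial function $\varphi_v$ from $\{0,1\}^*$ to $\Gamma$ with two properties. No word in its domain is a proper prefix of another, and $\varphi_v(\alpha)=\mathrm{rd}(v)$ if $\alpha\in0^*$ is in the domain. The *step block* for $v$ and $\varphi_v$ has the address nodes $\{0,1\}^*$, with these digits:

| node | in | out |
|---|---|---|
| $\alpha\ne\varepsilon$ | the last bit of $\alpha$ | the last bit of $\mathrm{dec}(\alpha)$ |
| $\mathrm{cell}(\alpha)$, $\varphi_v(\alpha)$ undefined | $\Gamma$ | $\Gamma$ |
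| $\mathrm{cell}(\alpha)$, $\varphi_v(\alpha)=a$, $\alpha\notin0^*$ | $\Gamma\setminus\{a\}$ | $\{a\}$ |
| $\mathrm{cell}(\alpha)$, $\varphi_v(\alpha)=a$, $\alpha\in0^*$ | $\Gamma\setminus\{a\}$ | $\{\mathrm{wr}(v)\}$ |

Let $P$ be a plan and $\varphi$ a choice of fillings for its non-root nodes. The interpretation $\mathcal I_{P,\varphi}$ contains the input block for the root of $P$ and a step block for every other node. The roots of the blocks are arranged as in $P$, below a dummy root. Every main node $d$ gets two new leaves $d^{\mathrm{out}}$ and $d^{\mathrm{in}}$, its *ports*, with $r_1(d,d^{\mathrm{out}})$ and $r_3(d^{\mathrm{in}},d)$.

There are two wires $t_{g,0}$ and $t_{g,1}$ for each digit $g$. In a block whose node in $P$ has depth $j$ modulo 2, they are placed as follows:

| directed edge | wires |
|---|---|
| from $d^{\mathrm{out}}$ to $d$ | $t_{g,j}$ for $g\in\mathrm{out}(d)$ |
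| from a main node to its parent in the block | $t_{g,j}$ for all $g$ |
| from the root to the root of a child block | $t_{g,j}$ for all $g$ |
| from a main node to a main child in the block | $t_{g,1-j}$ for all $g$ |
| from $d$ to $d^{\mathrm{in}}$ | $t_{g,1-j}$ for $g\in\mathrm{in}(d)$ |

The role $r_2$ is the union of the transitive closures of the wires.

The interpretations $\mathcal I_{P,\varphi}$ form a regular class. At an address node of a step block, a nonterminal records the transition, the parity $j$, the last bit, whether all earlier bits are zero, and whether the filling is defined at a proper prefix. In the input block, it records the last bits of $y$ and $\alpha$, whether $\alpha\in0^*$, and whether $\alpha=y$.

**Lemma 16.** *A directed path along one wire stays in one block or passes from a block into one of its child blocks. Elements $d,d'$ are related by the composition of $r_1$, $r_2$, and $r_3$ iff both are main nodes, the block of $d'$ is a child of the block of $d$, and $\mathrm{out}(d)\cap\mathrm{in}(d')\neq\emptyset$.*

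The two rails of a ladder thus descend in consecutive blocks. The intermediate rungs force them to corresponding positions of the two queues. The last rung matches if the content was not copied correctly.

**Lemma 17.** *Let $z\in Z$ have length $n+1$.*

1. *$\mathcal I_{P,\varphi}\not\models q_z$ iff $P$ is a run on $\gamma^z$ and each $\varphi_v$ is the function $\alpha\mapsto\gamma_v[\alpha]$ with domain $\{0,1\}^n$.*
2. *If $\mathcal I_{P,\varphi}\models q_z$, then $\mathcal I_{P,\varphi}\models q_z^\infty$.*

For a run $P$ on $\gamma^z$, we write $\mathcal I^z_P$ for the interpretation with the fillings from part 1.

#### 6.2.2 Hiding the Computation

Let $M_\Gamma$ be the queue machine that has one state $s_b$ for each $b\in\Gamma$, all of them initial, and the transitions

$$(s_b,\ a,\ b,\ \{s_{b'}\mid b'\in\Gamma\})\qquad(a,b\in\Gamma).$$

It has exactly one run on each queue. The nodes of this run can be identified with the words in $\Gamma^*$, each node being the sequence of symbols written up to and including it. Let $\mathcal U_z$ be the interpretation $\mathcal I_P^z$ for its run $P$ on $\gamma^z$.

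We call $M$ *saturated* if it is the disjoint union of some machine $M'$ over $\Gamma$ with $M_\Gamma$, all initial states of both being initial. In this case, $M$ and $M'$ accept the same queues.

**Lemma 18.** *If $M$ is saturated and $P$ is a run of $M$ on $\gamma^z$, then $\mathcal I_P^z$ and $\mathcal U_z$ satisfy the same plain queries.*

**Lemma 19.** *Given a well-formed query $q$ with word $z$, deciding whether $\mathcal U_z\models q$ is in NP.*

Lemma 18 holds because $P$ contains the run of $M_\Gamma$ and can also be folded onto it. For Lemma 19, a match inspects only polynomially many positions of a queue. Since every queue occurs in $\mathcal U_z$, the symbols at these positions can be guessed freely.

**Theorem 20.** *For every $L\in$ 2ExpTime, there is a consistent SHI KB $\mathcal K$ such that*

1. *$L$ is polynomial-time many-one reducible to $\mathrm{CQ}(\mathcal K)$, and*
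2. *a polynomial-time algorithm, given a CQ $q$, either correctly reports $\mathcal K\not\models q$ or returns pairs $(w_i,\psi_i)$ of words and propositional formulas such that $\mathcal K\models q$ iff, for every $i$, we have $w_i\in L$ or $\psi_i$ is satisfiable.*

*The KB can be computed from a Turing machine for $L$ and its time bound.*

*Proof.* Let $L$ be decidable in time $2^{2^{p(|w|)}}$. Obtain $\mathrm{enc}(w)\in Z$ from $\mathrm{pad}(w)$ by replacing 0 with 01 and 1 with 10. Put

$$W=\{y\in\{\square,\#\}^*\mid \rhd y=\gamma^{\mathrm{enc}(w)}\text{ for some }w\notin L\}.$$

The word $w$ can be recovered from $\gamma^{\mathrm{enc}(w)}$ in time polynomial in the length of this queue, and that length is at least $2^{p(|w|)}$. So Lemma 3 applies to $W$. Let $M$ be the resulting machine, saturated by adding $M_\Gamma$. It accepts $\gamma^z$ iff $z=\mathrm{enc}(w)$ for some $w\notin L$. Take $\mathcal K$ from Theorem 12 for the class of all $\mathcal I_{P,\varphi}$.

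By Lemma 17, $\mathcal K\models q_z$ iff $M$ does not accept $\gamma^z$. Hence $w\mapsto q_{\mathrm{enc}(w)}$ is the reduction required in part 1.

Now let $q$ be any well-formed query, with word $z$. By Lemmas 7 and 17, $q$ has a match in every $\mathcal I_{P,\varphi}$ that is not of the form $\mathcal I_P^z$ for a run $P$ on $\gamma^z$. With Lemma 18, we obtain

$$\mathcal K\models q\quad\text{iff}\quad M\text{ does not accept }\gamma^z\ \text{ or }\ \mathcal U_z\models q.$$

For part 2, run the algorithm of Theorem 12. A returned query whose word is not in the range of enc is entailed. For a returned query $q_i$ with word $z=\mathrm{enc}(w_i)$, output $w_i$ and a formula $\psi_i$ that is satisfiable iff $\mathcal U_z\models q_i$. Such a formula can be computed in polynomial time by Lemma 19 and the NP-completeness of SAT. ∎

### 6.3 Consequences

Theorems 14 and 20 are converses of the upper bounds recalled in Section 2.2.

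**Corollary 21.** *Up to equivalence, the problems $\mathrm{CQ}(\mathcal K)$ for ALC KBs are exactly the problems in ExpTime. The NP-hard problems $\mathrm{CQ}(\mathcal K)$ for SHIQ KBs are exactly the NP-hard problems in 2ExpTime.*

**Corollary 22.**
1. *For each level $\Sigma_i^p$ or $\Pi_i^p$ of the polynomial hierarchy, and for PSpace, some ALC KB has a complete entailment problem. For each of NExpTime, co-NExpTime, and ExpSpace, some SHI KB does.*
2. *If PTime $\ne$ NP, some ALC KB has an entailment problem in NP that is neither in PTime nor NP-hard.*
3. *There are infinitely many SHI KBs whose entailment problems are pairwise inequivalent and lie strictly between the ExpTime-complete and the 2ExpTime-complete problems.*

*Proof.* For part 1, take a complete problem $L$. Each class listed is closed under the reduction in part 2 of the relevant theorem.

For the other parts we use Ladner's (1975) theorem: if one decidable problem lies strictly below another under polynomial-time Turing reductions, then a third lies strictly between them. In particular, if PTime $\ne$ NP, such a problem exists in NP between PTime and SAT. Theorem 14 then gives part 2. For part 3, start with an ExpTime-complete and a 2ExpTime-complete problem, which are inequivalent by the time hierarchy theorem. Repeated use of Ladner's theorem gives an infinite chain between them. Its members are NP-hard and in 2ExpTime, so Theorem 20 applies. ∎

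Finally, the KBs for which the double exponential bound can be improved cannot be recognized.

**Corollary 23.**
1. *From a Turing machine $T$, one can compute a SHI KB $\mathcal K$ such that $\mathrm{CQ}(\mathcal K)$ is 2ExpTime-complete if $T$ halts on the empty input, and in PTime otherwise. The same holds for ALC with ExpTime in place of 2ExpTime.*
2. *The set of SHIQ KBs $\mathcal K$ with $\mathrm{CQ}(\mathcal K)\in$ ExpTime is $\Sigma_2^0$-complete.*

*Proof.* For part 1, fix a 2ExpTime-complete problem $H$ and apply Theorem 20 to

$$L=\{w\mid w\in H\text{ or }T\text{ does not halt within }|w|\text{ steps}\}.$$

If $T$ halts, then $L$ differs from $H$ on finitely many words and is complete. Otherwise $L=\{0,1\}^*$, and the algorithm of Theorem 20 decides $\mathrm{CQ}(\mathcal K)$ without testing any formula. For ALC, use Theorem 14.

For part 2, the condition says that some machine with an exponential clock agrees with $\mathrm{CQ}(\mathcal K)$ on all queries. This is a $\Sigma^0_2$ condition, since entailment is decidable.

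For hardness, we reduce from finiteness of recursively enumerable sets, which is $\Sigma_2^0$-complete (Soare, 1987). Let $T_1,T_2,\dots$ be a polynomial-time computable list in which every Turing machine occurs infinitely often. Given an enumerator that prints at most one element per step, let $L$ consist of the words $1^n$ such that, for some $i$, the enumerator prints its $i$-th new element in step $n$ and $T_i$ does not accept $1^n$ within $2^{2^n}$ steps. A double exponential time machine for $L$ can be computed from the enumerator, and Theorem 20 turns it into a KB $\mathcal K$.

If the enumerated set is finite, then $L$ is finite and $\mathrm{CQ}(\mathcal K)\in$ NP. If it is infinite, every exponential time machine errs on some $1^n$. Then neither $L$ nor $\mathrm{CQ}(\mathcal K)$ is in ExpTime. ∎

## 7. Conclusions

Fixed SHIQ KBs realize, up to polynomial-time Turing equivalence, every NP-hard problem in 2ExpTime, and fixed ALC KBs realize every problem in ExpTime. The double exponential dependence on the query therefore cannot be refined into finitely many cases, and it is undecidable whether a given KB needs it. The KBs that show this have four individuals and use no negation, universal restrictions, or number restrictions.

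Three questions remain. First, we do not know whether the satisfiability tests in Theorem 20 can be avoided, or whether every problem $\mathrm{CQ}(\mathcal K)$ outside ExpTime is NP-hard. Second, our ladders use roles with transitive sub-roles, and we have not proved Theorem 20 for ALCI. Third, the construction does not extend to unions of CQs, since an extra disjunct can match in all filter models. A classification may still be possible for unions.

## Appendix A. Complete Proofs

**Proof of Lemma 3.** By the effective construction of Chandra et al. (1981), $W$ is accepted by an alternating Turing machine in linear space. After adding a step counter and enlarging the alphabet, we may assume that it has one tape, never leaves the cells holding $\rhd y$, and halts on every computation path.

The queue holds the tape, with flags on the first cell and on the scanned cell. The state is kept in the finite control. One step is simulated in two rotations of the queue. The first rotation writes all symbols back. When it reads the scanned symbol, an instruction is selected: by alternative transitions in an existential state, and by a set $Q'$ with one state per instruction in a universal state. The second rotation executes the instruction. For a move to the left, the machine guesses which cell precedes the scanned one, and has no transition if the guess turns out to be wrong. Accepting states have transitions with $Q'=\emptyset$, and rejecting states have no transitions. ∎

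**Proof of Lemma 7.** (1) Give $x_{j,i}$ column $j$ and level $i$. Condition W4 holds because $z_{2i-1}\ne z_{2i}$.

(2) By W1 and W3, a complete path for $z$ has its $i$-th variable on level $i$. Let $1\le i\le|z|$, and let $i'$ be the level paired with $i$ in W4. The path has the letter $A_{1-z_i}$ on level $i'$. So $A_{z_i}$ is the only letter on level $i$. Hence $x\mapsto x_{\mathrm{col}(x),\mathrm{lev}(x)}$ maps the atoms of $q$ to atoms of $q_z^\infty$. It also follows that every complete path in $q$ is a path for $z$, so $z$ is unique.

(3) Find a complete path by graph search. Its first variable must have level 0 and column 1. Since the query is connected, W1 and W2 determine all other levels and columns. It remains to check the conditions and membership in $Z$. ∎

**Proof of Lemma 9.** (1) The element $o^{\mathcal J}$ satisfies one of the two start symbols, and we work in that copy. We build a derivation top-down, together with a map to $\mathcal J$ that sends the root to $o^{\mathcal J}$ and each node to an instance of its nonterminal. At each node, choose a rule whose disjunct holds at the image, and map the children to witnesses for the concepts $\exists h_{\rho_i}.S_i$.

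This map preserves concept names and the roles on tree edges. An instance of $\exists\ell_r.\top$ has an $\ell_r$-loop by symmetry and transitivity, and hence an $r$-loop. Each wire is transitive in $\mathcal J$ and contained in $r_2$, so the additional $r_2$-edges are preserved. The loop at the root is asserted in the ABox.

(2) Take a derivation for $\mathcal I$. Interpret each nonterminal of the chosen copy by the nodes that carry it, and $h_\rho$ by the tree edges labeled $\rho$. Interpret each wire by the transitive closure of its edges. Interpret $\ell_r$ by the pairs $(d,d)$ such that the rule at $d$ has $r\in\Lambda$; this relation is symmetric and transitive. Leave all other names outside $\sigma_k$ empty. All axioms and assertions then hold.

(3) No negation occurs and no disjunction is empty. So every concept in the KB holds everywhere.

(4) A match in $\mathcal G$ sends the first variable of a complete path to $o_1$. The only $e$-successor of $o_1$ that satisfies a letter is $o_1$. So the whole path is sent to $o_1$, which does not satisfy $E$.

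Conversely, suppose there is no complete path. Let $R$ be the least set that contains the variables with a $B$-atom and contains $y$ whenever $x\in R$, $e(x,y)\in q$, and $y$ has a letter. No variable in $R$ has an $E$-atom. Map $R$ to $o_1$, the other variables with a letter to $o_2$, and the rest to $o_3$. This is a match. ∎

**Proof of Lemma 11.** Let $q$ be well-formed with word $z$. The query $q_z^\infty$ matches in the prefix tree along $z$ and the chain below $z$. By Lemma 7, so does $q$. The function col is a match in the column structure.

Consider a line of type (a) in which $A_c$ is missing at position $2i$. If $A_c$ does not occur on level $2i$, then lev is a match. Otherwise, by W4, it does not occur on level $2i-1$, and $\mathrm{lev}+1$ is a match. If no letter is missing, lev is a match. In a line of type (b), $E$ holds at $|z|$ or at $|z|+1$, so lev or $\mathrm{lev}+1$ is a match.

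Conversely, let $q$ contain a complete path for $z$ and match in every member of $\mathfrak F$. Fix a match in the prefix tree, and let $\mathrm{lev}(x)$ be the distance of the image of $x$ from $\varepsilon$. The complete path starts at $\varepsilon$ and ends at a word in $Z$. Its letters force this word to be $z$, so $z\in Z$. Let col be a match in the column structure if $k=4$, and constantly 1 otherwise. This gives W1, W2, and W3, apart from the condition on $E$.

Since $q$ is connected and has a $B$-atom, every match in a line is lev or $\mathrm{lev}+1$. If $E$ occurred on levels $i<i'$, neither would be a match in the line of type (b) in which $E$ fails exactly at $i$ and $i'+1$. So $E$ occurs only on level $|z|$. If $A_c$ occurred on levels $2i-1$ and $2i$, neither would be a match in the line of type (a) that lacks $A_c$ at $2i$. So W4 holds. ∎

**Proof of Theorem 12.** Consistency follows from Lemma 9(3). Let $q$ be a connected plain query with a complete path. It has no match in $\mathcal G$ by Lemma 9(4). By Lemma 9(1) and (2), it is entailed iff it matches in every member of $\mathfrak F\cup\mathfrak H$. With Lemma 11, this proves part 1. It also shows that $q$ is not entailed unless it is well-formed.

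For part 2, the algorithm first replaces each atom $r^-(t,t')$ by $r(t',t)$ and eliminates equality atoms by identifying terms. It reports non-entailment in the following cases:

- two distinct individual names have been identified;
- a remaining atom contains a concept or role name outside $\sigma_k$, or an individual name outside the ABox;
- a negated concept name occurs.

The first two cases are justified by Lemma 9(2), where we choose a copy of the axioms that does not contain the offending name. The third is justified by Lemma 9(3).

The query is entailed iff all its connected components are, and the algorithm treats these in turn.

*The component contains an individual name.* Take the model that Lemma 9(2) provides for the prefix tree. Since $o$ is a dummy root, the part that is connected to the ABox individuals by $\sigma_k$-roles is exactly $\mathcal A_0$. So the component is entailed iff it matches in $\mathcal A_0$.

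This can be checked in polynomial time. If $o$ occurs, all terms must be mapped to $o$. Otherwise, its concept atoms and its name give each term a set of admissible values in $\{o_1,o_2,o_3\}$. A term that admits $o_3$ can be mapped there, since $o_3$ is related to every element of $\mathcal G$ by every role in both directions. The other terms have at most two values, which leaves an instance of 2-SAT. The algorithm discards the component if it matches, and reports non-entailment otherwise.

*The component is plain and has no complete path.* It matches in $\mathcal G$, so it is entailed and can be discarded.

*The component is plain and has a complete path.* The algorithm returns it if it is well-formed, and reports non-entailment otherwise. ∎

**Proof of Lemma 13.** Let $N=|\gamma|$ and $m=|z|=dN$. Every element of $\mathcal I_P$ has exactly one $e$-predecessor, the root being its own. A match for $q_z$ is therefore determined by the image of $x_{1,m}$. This image satisfies $E$, so it is a node $v_j$ such that bit $j$ of the code of $\mathrm{rd}(v)$ is 0.

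Let $v$ have depth $h\ge1$ in $P$. Then $v_j$ has depth $D=d(h-1)+j$, and $x_{1,i}$ is sent to depth $\max(0,D-m+i)$. There are two cases.

- If $h\le N$, then $D\le m$ and $x_{1,0}$ is sent to the root. The only remaining condition concerns the variable sent to depth 1, and it says $z_{m-D+1}=1$. This means that bit $D$ of $\bar\gamma$ is 1. That is bit $j$ of the code of the $h$-th symbol of $\gamma$.
- If $h>N$, then all variables with a letter are sent to depth at least 2. The only remaining condition is that $B$ holds at $u_j$, where $u$ is the ancestor $N$ steps above $v$. This means that bit $j$ of the code of $\mathrm{wr}(u)$ is 1.

In both cases, the condition says that bit $j$ of the code of the first symbol of $\gamma_v$ is 1. By (1), a match exists iff $\mathrm{rd}(v)$ differs from the first symbol of $\gamma_v$ for some $v$. So (i) and (ii) are equivalent.

A match for $q_z$ extends to $q_z^\infty$ along the chain attached to $v_j$. Conversely, $q_z\subseteq q_z^\infty$. So (ii) and (iii) are equivalent. ∎

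**Proof of Lemma 16.** Consider a wire $t_{g,j}$. In a block of parity $j$, its edges lead from out-ports to main nodes, from there towards the root, and from the root into child blocks. In a block of parity $1-j$, they lead away from the root and into in-ports, and never out of the block. This proves the first claim.

The role $r_1$ only leads from a main node $d$ to $d^{\mathrm{out}}$, and $r_3$ only from $d'^{\,\mathrm{in}}$ to a main node $d'$. By the description just given, a $t_{g,j}$-path from $d^{\mathrm{out}}$ to $d'^{\,\mathrm{in}}$ exists iff the block of $d$ has parity $j$, the block of $d'$ is one of its children, $g\in\mathrm{out}(d)$, and $g\in\mathrm{in}(d')$. ∎

**Proof of Lemma 17.** (1) We first describe the matches for $q_z$. Column 1 must descend from the root of the block of some node $u$ of $P$, through $n$ further address nodes, to a cell node. By Lemma 16, rung 0 puts $x_{4,0}$ at a node with in-digit $\star$ in a child block. This is the root of the block of a child $v$ of $u$. The last rung puts $x_{4,n+1}$ at a node with an in-digit from $\Gamma$, which is a cell node. So column 4 descends to $\mathrm{cell}(\beta)$ for some $\beta\in\{0,1\}^n$.

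Rungs $1,\dots,n$ and the letters now determine the image of $x_{1,n}$. In the input block, they hold iff this image is $(z_1\cdots z_n,\beta)$. In a step block, they hold iff it is the word $\alpha$ with $\mathrm{dec}(\alpha)=\beta$, because dec commutes with taking prefixes. Let $O_u(\beta)$ be the out-set of the cell node of this image. Let $I_v(\beta)$ be the in-set of $\mathrm{cell}(\beta)$ in the block of $v$. Then $q_z$ has no match iff every node $u$ and every child $v$ of $u$ satisfy

$$O_u(\beta)\cap I_v(\beta)=\emptyset\quad\text{for all }\beta\in\{0,1\}^n.\tag{2}$$

Compute the queues $\gamma_v$ from $\gamma^z$ as in Definition 2. Call $u$ *correct* if $O_u(\beta)=\{\gamma_v[\beta]\}$ for all children $v$ of $u$ and all $\beta$. The root is correct by the definition of $\gamma^z$.

Let $u$ be correct and $v$ a child of $u$. Then (2) holds for $u$ and $v$ iff $\varphi_v(\beta)$ is defined and equal to $\gamma_v[\beta]$ for all $\beta\in\{0,1\}^n$. In that case, three further facts follow.

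- The domain of $\varphi_v$ is exactly $\{0,1\}^n$, since every other word is a proper prefix or a proper extension of a word of length $n$.
- We have $\mathrm{rd}(v)=\varphi_v(0^n)$, which is the first symbol of $\gamma_v$.
- The node $v$ is correct. Its out-sets move the symbol at each position $i\ge1$ to position $i-1$ and put $\mathrm{wr}(v)$ at position $2^n-1$.

Both directions of part 1 follow by induction on the depth in $P$.

(2) Send level $n+1+i$ to the $i$-th tail nodes below the two cell nodes and to their ports. Tail nodes satisfy both letters, and the rungs hold by Lemma 16 with the digit 0. ∎

**Proof of Lemma 18.** Let $P_\Gamma$ be the run of $M_\Gamma$ on $\gamma^z$. The root of $P$ together with the subtrees for the initial states $s_b$ is a copy of $P_\Gamma$. This gives a homomorphism from $\mathcal U_z$ to $\mathcal I_P^z$.

Conversely, map each node of $P$ to the sequence of symbols written up to and including it. This map from $P$ to $P_\Gamma$ preserves the parent relation, the depth, the written symbol, and the queue. Corresponding blocks are therefore identical, wires included. Mapping each block identically onto its counterpart gives a homomorphism from $\mathcal I_P^z$ to $\mathcal U_z$. Homomorphisms preserve matches of plain queries. ∎

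**Proof of Lemma 19.** Let $q$ have $m$ variables, and let $|z|=n+1$. We regard $\mathcal U_z$ as a labeled tree that includes its wires. No edge carries the same wire in both directions. So $r_2(d,d')$ holds iff $d\neq d'$ and one wire runs along the whole tree path from $d$ to $d'$. Apart from the loop at the dummy root, which no match uses, all other roles relate only neighbors.

*Depth within a block.* Call a main node *deep* if its distance from the root of its block exceeds $n+1$. The fillings are defined only on $\{0,1\}^n$, so they do not affect the subtrees at deep nodes. These subtrees, with their ports and labels, fall into at most $c$ isomorphism types, where $c$ is independent of $z$ and $q$.

Take a match that minimizes the total distance of the images from the roots of their blocks. Suppose that the path from the root of a block to an image contains more than $cm$ deep nodes. Along this path, the set of variables mapped into the current subtree is non-empty and can only shrink, so it takes at most $m$ values. Hence there are deep nodes $d$ and $d'$, with $d'$ strictly below $d$, that have isomorphic subtrees and the same set $V$ of variables.

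Move the images of $V$ by the isomorphism from the subtree at $d'$ to the subtree at $d$. Atoms with all or none of their variables in $V$ remain true. Any other atom joins a node in the subtree at $d'$ to a node outside the subtree at $d$, and so it is an $r_2$-atom. Its new tree path consists of the old part between the outside node and $d$, and a copy of the old part below $d'$. The same wire runs along this path. We obtain a match with smaller total distance, a contradiction. So all images lie within distance $n+cm+2$ of the roots of their blocks.

*Choice of blocks.* The query is connected. By Lemma 16, each role atom joins elements of the same block or of a parent and a child block. So there is a topmost block $u\in\Gamma^*$ containing an image, and all images lie in blocks $uw$ with $|w|<m$.

If $u=\varepsilon$, every image has a name of polynomial length, and the labels between two images can be computed from these names and $z$.

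Otherwise, let $b$ be the last symbol of $u$. The blocks $uw$ depend on $u$ only through $b$ and the queue $\gamma_u$. The parity of $|u|$ merely renames the wires. Every pair $(\gamma,b)$ with $|\gamma|=2^n$ occurs, namely for $u=\gamma b$.

The queue $\gamma_u$ affects only the edges to the ports of the nodes $\mathrm{cell}(\beta)$ with $|\beta|=n$. In block $uw$, the content of such a cell is the symbol at position $\mathrm{val}(\beta)+|w|$ of the word $\gamma_u\,b\,w$. An edge to a port matters only if that port is an image. Hence at most $m$ positions of $\gamma_u$ are relevant, and every choice of symbols for them is realized by some $u$.

The algorithm guesses whether $u=\varepsilon$ and the names of the images relative to $u$. If $u\ne\varepsilon$, it also guesses $b$ and the relevant symbols of $\gamma_u$. It then checks each atom by inspecting a tree path of polynomial length. ∎
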